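\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\overline{P}}

\begin{document}

\title{A Short Proof of the Convergence Rate of Deep Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard guarantee for deep Q-learning is the theorem of Fan, Wang, Xie and Yang. It bounds the loss of fitted Q-iteration with sparse ReLU networks by a nonparametric statistical error plus a geometrically decaying algorithmic error. Its proof is long and quotes the necessary facts about neural networks from elsewhere. In this work, we give a short proof, those facts included, from the Bellman equations, Taylor's theorem, and elementary inequalities. One sublinear operator propagates the errors, one exponential moment controls the regression, and the approximating network repeats one layer that evaluates a small circuit. As a byproduct, the bound holds both in expectation and with a high probability that does not depend on the number of iterations, and its logarithmic and action factors are replaced by their square roots. The same proof covers two-player zero-sum Markov games.
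\end{abstract}

\section{Introduction}

Reinforcement learning seeks good policies for sequential decision problems from observed transitions. One of its best-known methods is the deep Q-network (DQN) of \citet{mnih}, which repeatedly fits a neural network to targets computed from an earlier copy of itself. With independent samples and exact fits, DQN becomes neural fitted Q-iteration (FQI) \citep{ried}. For this algorithm, \citet[Theorem 4.4]{fan} bound the loss of the output policy by a nonparametric regression rate plus a term that decays geometrically in the number of iterations.

The statement is easy to interpret, but three parts of its proof are laborious. First, errors are propagated through separate upper and lower bounds, each with its own product of policy-dependent operators, and these are combined through a resolvent. Second, each regression is analyzed in two stages, one using self-normalized sub-Gaussian maxima and the other a ghost sample and Bernstein's inequality. Third, the approximation of H\"older functions by sparse networks with weights in $[-1,1]$ is quoted from \citet{sh}. That construction attaches multiplication networks to every grid point and aligns the subnetworks layer by layer.

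In this paper, we prove the theorem from scratch. Our contribution is one simplification for each of these parts. First, all Bellman operators are dominated by a single monotone sublinear operator, so error propagation reduces to unrolling two inequalities. Markov games, which need a separate propagation proof in \citet{fan}, satisfy the same two inequalities. Second, the regression error obeys one exponential moment bound. Convexity carries that bound through the iterations, with no ghost sample and no union bound over iterations. Third, we approximate a H\"older function using a number of multiplications that does not depend on the grid. The resulting circuit is so small that the network can afford to recompute \emph{all of it in every layer}, so no subnetworks have to be aligned.

\subsection{Related Works}

The division of the analysis into propagation and regression is due to \citet{munos} and \citet{ms}. \citet{fms} use $L^2$ density ratios and weighted residuals, and \citet{perolat} treat games. The closest short analysis of FQI is that of \citet{cj}, who bound a difference of two maxima using a single auxiliary policy. They assume a finite function class and a uniform bound on density ratios. Our operator is a pointwise form of their idea, and it accommodates the weaker coverage assumption of \citet{fan}.

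Among recent works, \citet{hck} and \citet{kol} bound the expected loss by weighted residuals, the former through the two-sided argument of \citet{munos}. \citet{halgryn} extend the theorem to dependent data, with a slower rate and the factor $|\cA|^{1/2}$ that also appears below. They quote the propagation theorem from \citet{fan} and the approximation theorem from \citet{nl}. We know of no earlier proof of the theorem that includes the approximation theory it needs.

Our regression argument is of a classical kind. It combines the comparison between the variance and the mean of the excess squared loss \citep{barron} with an exponential moment formulation, as in \citet{zhang}.

Finally, the individual approximation devices are also known. Local Taylor expansion, squaring by folding, and multiplication by polarization come from \citet{y17}. The spike function is used by \citet{y18} and \citet{yz}, and its closed form can be found in \citet{riegler}. Its description by random rounding is the usual one for the extension of \citet{lovasz}. Sharing monomials among grid cells appears in \citet{pv} and \citet{lu}, where the coefficients are piecewise constant and an exceptional region must be handled. Interpolating the coefficients by spikes avoids that region. The composition estimate and the covering by rounded weights follow \citet{sh}. For sharp results on fully connected networks, see \citet{nl} and \citet{nagler}. What we add is the combination of these devices with the repeated layer.

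\subsection{Notation}

We write $[q]=\{1,\dots,q\}$, $u_+=\max(u,0)$, and $u\wedge v=\min(u,v)$. The norms of $L^1(\mu)$ and $L^2(\sigma)$ are $\|\cdot\|_{1,\mu}$ and $\|\cdot\|_\sigma$. Inequalities between functions are pointwise. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$ and all large $n$, and $A\asymp B$ means $A\lesssim B\lesssim A$. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval. This never increases its distance to a point of that interval.

\section{Background}

This section fixes the decision process and the two function classes.

\subsection{Reinforcement Learning}

Consider a Markov decision process with states $\cS=[0,1]^r$, a finite action set $\cA$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Rewards are bounded in absolute value by $R_{\max}>0$ and have mean $\bar r(s,a)$. Put $V=R_{\max}/(1-\gamma)$. For a policy $\pi$ and $S'\sim P(\cdot\mid s,a)$, the Bellman operators are
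\begin{align*}
(TQ)(s,a)&=\bar r(s,a)+\gamma\,\EE\max_{a'}Q(S',a'),\\
(T^\pi Q)(s,a)&=\bar r(s,a)+\gamma\,\EE\sum_{a'}\pi(a'\mid S')\,Q(S',a').
\end{align*}
Their fixed points are the optimal action-value function $Q^*$ and the action-value function $Q^\pi$ of $\pi$. Both are bounded by $V$. A policy is \emph{greedy} for $Q$ if at each state $s$ it plays only maximizers of $Q(s,\cdot)$.

\subsection{Deep Neural Network}

\begin{definition}[Sparse ReLU Network]
A network with $L$ hidden layers and widths $d_0=r,d_1,\dots,d_L,d_{L+1}=1$ maps $y_0\in\cS$ to $y_{L+1}=W_{L+1}y_L$, where $y_\ell=(W_\ell y_{\ell-1}+v_\ell)_+\in\RR^{d_\ell}$ for $\ell\in[L]$. The class $\cF(L,\{d_j\},s)$ consists of the functions bounded by $V$ that are computed by such a network with all parameters in $[-1,1]$ and at most $s$ of them nonzero.
\end{definition}

\begin{definition}[H\"older Smooth Function]
Let $\ell=\lceil\beta\rceil-1$. A function $g$ belongs to $\cC_\tau([a,b]^\tau,\beta,H)$ if its partial derivatives of order at most $\ell$ are continuous and bounded by $H$, and $|\partial^\nu g(x)-\partial^\nu g(y)|\le H\|x-y\|_1^{\beta-\ell}$ whenever $|\nu|=\ell$.
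\end{definition}

For noninteger $\beta$, this class contains the H\"older ball of \citet{fan}. For integer $\beta$, it does so once $H$ is replaced by $H+2H/(b-a)$. Indeed, in their ball each derivative of order $\beta$ oscillates by at most $H$, and by the mean value theorem its absolute value is at most $2H/(b-a)$ somewhere.

\begin{definition}[Composition of H\"older Functions]
The class $\cG$ consists of the functions $g_q\circ\dots\circ g_1$ on $\cS$, where $g_j$ maps $[a_j,b_j]^{p_j}$ into $[a_{j+1},b_{j+1}]^{p_{j+1}}$, with $p_1=r$, $p_{q+1}=1$, and $[0,1]\subseteq[a_1,b_1]$. Each component $g_{jk}$ is a function of $t_j\le p_j$ of the variables and belongs to $\cC_{t_j}([a_j,b_j]^{t_j},\beta_j,H_j)$.
\end{definition}

\section{Understanding Fitted Q-Iteration}\label{sec:algo}

FQI takes a class $\cF_0$ of functions on $\cS\times\cA$ bounded by $V$, a sampling distribution $\sigma$, and an initial function $\tilde Q_0\in\cF_0$. In iteration $k\in[K]$, it draws $n$ fresh independent transitions $(S_i,A_i,R_i,S_i')$ with $(S_i,A_i)\sim\sigma$ and sets
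\[
Y_i=R_i+\gamma\max_{a}\tilde Q_{k-1}(S_i',a),\qquad
\tilde Q_k\in\operatorname*{argmin}_{f\in\cF_0}\sum_{i=1}^n\bigl[Y_i-f(S_i,A_i)\bigr]^2 .
\]
It returns a policy $\pi_K$ that is greedy for $\tilde Q_K$. All selections are taken to be measurable.

Our proof uses three properties of this procedure. The first is
\begin{equation}\label{eq:fixed}
TQ^*=Q^*,\qquad T^{\pi_K}Q^{\pi_K}=Q^{\pi_K},\qquad T^{\pi_K}\tilde Q_K=T\tilde Q_K .
\end{equation}
The second is that, given the earlier batches, iteration $k$ is a bounded regression:
\begin{equation}\label{eq:target}
|Y_i|\le R_{\max}+\gamma V=V,\qquad \EE[Y_i\mid S_i,A_i]=(T\tilde Q_{k-1})(S_i,A_i).
\end{equation}
For the third, define $(\bP f)(s,a)=\EE\max_{a'}f(S',a')$ with $S'\sim P(\cdot\mid s,a)$. Maxima and averages are $1$-Lipschitz in the maximum norm, so for every policy $\pi$,
\begin{equation}\label{eq:dom}
|Tf-Tg|\le\gamma\bP|f-g|,\qquad |T^\pi f-T^\pi g|\le\gamma\bP|f-g| .
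\end{equation}

\section{Theoretical Results}\label{sec:theory}

We adopt the two assumptions of \citet{fan}.

\begin{definition}[Function Classes]
Let $\cF_0$ be the set of functions $f$ on $\cS\times\cA$ with $f(\cdot,a)\in\cF(L^*,\{d_j^*\},s^*)$ for every $a$. Let $\cG_0$ be the set of those with $f(\cdot,a)\in\cG$ for every $a$.
\end{definition}

\begin{assumption}[Completeness]\label{as:closed}
The operator $T$ maps $\cF_0$ into $\cG_0$.
\end{assumption}

\begin{assumption}[Concentration Coefficients]\label{as:conc}
Fix a distribution $\mu$ on $\cS\times\cA$. Let $\mu_m$ be the law of $(S_m,A_m)$ when $(S_0,A_0)\sim\mu$ and the next $m$ actions follow a given sequence of policies. Let $\kappa(m)$ be the supremum of $\|\mathrm d\mu_m/\mathrm d\sigma\|_\sigma$ over all such sequences. We assume that
\[
(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\kappa(m)\le\phi_{\mu,\sigma}<\infty .
\]
\end{assumption}

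The rate is expressed through
\[
\lambda_j=\prod_{\ell=j+1}^q(\beta_\ell\wedge1),\qquad \beta_j^*=\beta_j\lambda_j,\qquad
\alpha^*=\max_{j\in[q]}\frac{t_j}{2\beta_j^*+t_j}.
\]
Put $t=\max_jt_j$ and $p=\max_jp_j$. Constants may depend on $q$, on the $\beta_j,H_j,a_j,b_j$, and on the exponents and implied constants in \eqref{eq:param} and \eqref{eq:arch}. The dimensions $t_j$ and $p_j$ may be fixed or may grow with $n$.

\begin{theorem}\label{thm:main}
There are constants $C_0,C,n_0$ with the following property. Let Assumptions \ref{as:closed} and \ref{as:conc} hold, let $\alpha\in[\alpha^*,1)$, $\xi>0$, and $\xi^*>1+2\xi$, and suppose that
\begin{equation}\label{eq:param}
\max\Bigl\{\sum_{j=1}^q(t_j+\beta_j+1)^{3+t_j},\ p\Bigr\}\lesssim(\log n)^\xi .
\end{equation}
Choose any architecture such that, for all $j\in[L^*]$,
\begin{equation}\label{eq:arch}
C_0^t\log n\le L^*\lesssim(\log n)^{\xi^*},\qquad
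C_0^t\,p\,n^\alpha\le d_j^*\lesssim n^{\xi^*},\qquad
s^*\asymp n^\alpha(\log n)^{\xi^*}.
\end{equation}
Then, for each $n\ge n_0$ and $K\ge1$, with probability at least $1-\exp(-n^\alpha)$,
\begin{equation}\label{eq:main}
\|Q^*-Q^{\pi_K}\|_{1,\mu}\le
C(1+V)\frac{\phi_{\mu,\sigma}\gamma}{(1-\gamma)^2}\,|\cA|^{1/2}(\log n)^{1/2+\xi^*}n^{(\alpha-1)/2}
+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.
\end{equation}
The same bound holds for $\EE\|Q^*-Q^{\pi_K}\|_{1,\mu}$.
\end{theorem}

Such architectures exist for large $n$, because \eqref{eq:param} gives, for every constant $c>0$,
\begin{equation}\label{eq:ct}
c^t\le e^c\,t!\le e^c\,t^t\lesssim(\log n)^\xi .
\end{equation}

Taking $\alpha=\alpha^*$ yields Theorem 4.4 of \citet{fan}, which has the larger factor $|\cA|(\log n)^{1+2\xi^*}$. The constant produced by their proof also depends on $V$, $q$, and the $\beta_j$, and their proof also needs $\tilde Q_0\in\cF_0$. Three points of their printed statement have to be read in light of that proof.
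\begin{enumerate}
\item The loss is random. Their statement has no probabilistic qualifier, and their regression argument bounds expectations. We prove both the expectation and the high-probability version.
\item Their statement omits the lower bounds in \eqref{eq:arch}. Step (iii) of their proof imposes lower bounds, which for a fixed class $\cG$ have the same orders $\log n$ and $n^{\alpha^*}$ as ours. Some such condition is necessary. With $r=L^*=d_1^*=1$ and a fixed order for breaking ties, a greedy policy changes action a bounded number of times, however often the optimal policy does.
\item The printed values $d_0^*=0$ and $\beta_q^*=1$ are misprints for $r$ and $\beta_q$, the values that their proof uses. Since we allow any $\alpha\ge\alpha^*$, the printed $\beta_q^*$ is also covered when $\beta_q\ge1$.
\end{enumerate}

The proof, given in \S\ref{sec:proof}, runs as follows. By \eqref{eq:fixed} and \eqref{eq:dom}, the loss is controlled by a fixed convex combination of the $K$ regression errors. By \eqref{eq:target}, each squared error is controlled by a squared bias plus an entropy divided by $n$. Both terms are of order $n^{\alpha-1}$ up to logarithms.

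\section{Extension to Two-Player Zero-Sum Markov Games}

In a zero-sum Markov game, an action is a pair in a finite set $\cA\times\cB$. Minimax-FQI replaces the maximum over actions, in $T$ and in $Y_i$, by the value of the corresponding matrix game. It returns a policy $\pi_K$ that plays a maximin strategy of $\tilde Q_K(s,\cdot,\cdot)$ at each state $s$. For a policy $\pi$ of the first player, let
\[
(T^\pi Q)(s,a,b)=\bar r(s,a,b)+\gamma\,\EE\min_{b'}\sum_{a'}\pi(a'\mid S')\,Q(S',a',b').
\]
The fixed point $Q^*$ of $T$ is the minimax action-value function \citep{shapley}. The fixed point $Q^\pi$ of $T^\pi$ is the action-value function of $\pi$ against a best response. The next result recovers Theorem 5.4 of \citet{fan}.

\begin{theorem}
Theorem \ref{thm:main} holds for Minimax-FQI, with $\cA\times\cB$ in place of $\cA$ and joint policies in Assumption \ref{as:conc}.
\end{theorem}

\begin{proof}
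Properties \eqref{eq:fixed} and \eqref{eq:target} follow from the definitions. The value of a matrix game and a minimum of averages are $1$-Lipschitz in the maximum norm. Hence \eqref{eq:dom} holds, with $\bP$ maximizing over $\cA\times\cB$. The proof of Theorem \ref{thm:main} uses nothing else about the operators or the targets.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

We begin with the two ingredients that do not involve networks. They are proved in Appendix \ref{sec:aux}.

\begin{theorem}[Error Propagation]\label{thm:prop}
Under Assumption \ref{as:conc}, there are nonrandom weights $w_1,\dots,w_K\ge0$ with sum one such that
\[
\|Q^*-Q^{\pi_K}\|_{1,\mu}\le\frac{2\phi_{\mu,\sigma}\gamma}{(1-\gamma)^2}\,\bar\varrho+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max},
\qquad
\bar\varrho=\sum_{k=1}^Kw_k\|\tilde Q_k-T\tilde Q_{k-1}\|_\sigma .
\]
\end{theorem}

By a \emph{$\delta$-cover} of a class $\cF$ we mean a finite set of functions bounded by $V$ such that each member of $\cF$ is uniformly within $\delta$ of one of them.

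\begin{theorem}[One-step Error]\label{thm:reg}
Let $X\sim\sigma$, $|Y|\le V$, and $g(X)=\EE[Y\mid X]$. Let $\cF$ be a class of functions bounded by $V$, with a $\delta$-cover $\cN$ and a member $f_0$ satisfying $\|f_0-g\|_\sigma\le\omega$. If $\hat f$ minimizes the squared error over $\cF$ on $n$ independent copies of $(X,Y)$, then $\EE\,\Psi(\|\hat f-g\|_\sigma)\le1$, where
\[
\Psi(x)=\exp\Bigl(\frac{n(x^2-\varepsilon^2)}{128V^2}\Bigr),\qquad
\varepsilon^2=3\omega^2+12V\delta+\frac{64V^2\log|\cN|}{n}.
\]
\end{theorem}

It remains to bound $\omega$ and $|\cN|$. In the next lemma and its proof, $O(\cdot)$ hides a factor of at most $c^t$ for a constant $c$. For a fixed class $\cG$, this is the usual meaning.

\begin{lemma}[Approximation]\label{lem:approx}
Under \eqref{eq:param} and \eqref{eq:arch}, with $C_0$ and $n$ large enough, every $f\in\cG$ bounded by $V$ is uniformly within $O(n^{(\alpha-1)/2})$ of a member of $\cF(L^*,\{d_j^*\},s^*)$.
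\end{lemma}

\begin{proof}
A \emph{circuit} is a directed acyclic graph whose nodes are inputs or gates. A gate computes either $y$ or $y_+$, where $y$ is an affine function of its distinct predecessors with all coefficients, including the constant term, in $[-1,1]$. The \emph{size} is the number of nodes plus the number of edges. The \emph{depth} of a node is the largest number of gates on a path ending at it, and the depth of the circuit is the largest depth of a node.

A bounded number of gates computes $|x|=x_++(-x)_+$, $\max(x,y)=x+(y-x)_+$, and $\min(x,y)$. Adding a copy of $x$ to $x$ gives $2x$. By repeated doubling, multiplying by a number $c$, or producing the constant $c$, takes size and depth $O(\log(2+|c|))$. In particular, clipping to a fixed interval has size $O(1)$.

\medskip
\noindent\textbf{Step (i): one smooth function.}
Let $g\in\cC_\tau([a,b]^\tau,\beta,H)$ be one of the components $g_{jk}$, and let $M\ge2$ be an integer. We construct a circuit that approximates $g$ with
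\begin{equation}\label{eq:circuit}
\text{size }O(M^\tau),\qquad\text{depth }O(\log M),\qquad\text{uniform error }O(M^{-\beta}).
\end{equation}
An affine change of variables has size $O(1)$ and multiplies $H$ by a constant, so we take the domain to be $[0,1]^\tau$.

For $u\in\RR^\tau$, the interval $\{\theta\in[0,1):0\le u_i+\theta<1\text{ for all }i\}$ has length
\[
\psi(u)=\Bigl(1-\max_i(u_i)_+-\max_i(-u_i)_+\Bigr)_+ .
\]
Thus, for $\theta$ uniform on $[0,1)$, the spike $\psi(Mx-z)$ is the probability that $\lfloor Mx_i+\theta\rfloor=z_i$ for all $i$. The spikes indexed by $z\in\{0,\dots,M\}^\tau$ therefore sum to one on $[0,1]^\tau$, and each vanishes unless $\|x-z/M\|_\infty<1/M$.

Let $G_z$ be the Taylor polynomial of $g$ at $z/M$ of degree $\lceil\beta\rceil-1$. Taylor's theorem gives $|g(x)-G_z(x)|\le H\|x-z/M\|_1^\beta$. The monomial coefficients of $G_z$ have absolute value at most $\sum_\nu H2^{|\nu|}/\nu!\le B:=He^{2\tau}$. So we can write $G_z(x)=B\sum_{|\nu|<\beta}c_{z,\nu}x^\nu$ with $|c_{z,\nu}|\le1$. Averaging over $z$ and exchanging the two sums, we find that $g(x)$ is within $H(\tau/M)^\beta$ of
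\begin{equation}\label{eq:regroup}
\sum_z\psi(Mx-z)G_z(x)=B\sum_{|\nu|<\beta}c_\nu(x)\,x^\nu,
\qquad c_\nu(x)=\sum_zc_{z,\nu}\,\psi(Mx-z)\in[-1,1].
\end{equation}
The sum over $\nu$ has at most $(\beta+1)^\tau=O(1)$ terms.

The functions $c_\nu$ are computed exactly. Form the values $M$ and $Mx_i$ once, with size and depth $O(\log M)$. Then each $Mx_i-z_i=Mx_i-(z_i/M)M$ is one gate, each spike has size $O(1)$, and each $c_\nu$ is one gate with $(M+1)^\tau=O(M^\tau)$ incoming edges.

Only $O(1)$ multiplications of numbers in $[-1,1]$ remain. For $u_0\in[-1,1]$, put $u_{i+1}=2|u_i|-1\in[-1,1]$. Then $u_i^2=|u_i|-\frac14+\frac14u_{i+1}^2$, and so
\[
u_0^2=\sum_{i=0}^{m-1}4^{-i}\bigl(|u_i|-\tfrac14\bigr)+4^{-m}u_m^2 .
\]
Dropping the last term gives a circuit of size $O(m)$ that underestimates $u_0^2$ by at most $4^{-m}$. Using $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$ and clipping to $[-1,1]$, we multiply with error at most $4^{-m}$. Since all factors lie in $[-1,1]$, performing $|\nu|$ such multiplications gives $c_\nu(x)x^\nu$ with error at most $|\nu|4^{-m}$. Take $m=\lceil\beta\log_2M\rceil$, sum over $\nu$, and multiply by $B$. By \eqref{eq:regroup}, this proves \eqref{eq:circuit}.

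\medskip
\noindent\textbf{Step (ii): composition.}
Write $f=g_q\circ\dots\circ g_1$, and replace each $g_{jk}$ by its circuit with $M=\lceil n^{\alpha/t_j}\rceil$. Clip the outputs of stage $j<q$ to $[a_{j+1},b_{j+1}]$, and the final output to $[-(V\wedge H_q),V\wedge H_q]$. These intervals contain the exact values. The whole circuit has size $N=O(pn^\alpha)$ and depth $D=O(\log n)$.

Let $E_j$ be the largest error in any coordinate after stage $j$, over all inputs in $\cS$, with $E_0=0$. Since $|g_{jk}(x)-g_{jk}(y)|\le H_j\|x-y\|_1^{\beta_j\wedge1}$ on $[a_j,b_j]^{t_j}$, the triangle inequality gives $E_j=O(E_{j-1}^{\beta_j\wedge1}+n^{-\alpha\beta_j/t_j})$. Raising this to the power $\lambda_j\le1$ yields
\[
E_j^{\lambda_j}=O\bigl(E_{j-1}^{\lambda_{j-1}}+n^{-\alpha\beta_j^*/t_j}\bigr).
\]
The condition $\alpha\ge t_j/(2\beta_j^*+t_j)$ is equivalent to $\alpha\beta_j^*/t_j\ge(1-\alpha)/2$. As $\lambda_q=1$, induction gives $E_q=O(n^{(\alpha-1)/2})$.

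\medskip
\noindent\textbf{Step (iii): the repeated layer.}
In each hidden layer, reserve two neurons $v^+,v^-$ for every node $v$ of the circuit, and regard $v^+-v^-$ as that layer's value of $v$. The first layer stores each input $x_i\ge0$ in $x_i^+$ and sets all other neurons to zero. The next $D$ layers all follow one rule. They copy the inputs, and for each gate $v$ they evaluate its affine function $y$ on the previous layer's values and set
\[
(v^+,v^-)=\begin{cases}(y_+,(-y)_+)&\text{if the gate computes }y,\\ (y_+,0)&\text{if the gate computes }y_+.\end{cases}
\]
By induction, layer $\ell+1$ holds the correct value of every node of depth at most $\ell$. The remaining hidden layers copy the two nonnegative neurons of the output node, and the output layer subtracts them.

All parameters lie in $[-1,1]$. Each of the first $D+1$ layers uses at most four per edge and two per node, and each later layer uses two. So the function computed by the circuit lies in $\cF(L^*,\{d_j^*\},s^*)$ provided that
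\[
D+1\le L^*,\qquad 2N\le\min_{j\in[L^*]}d_j^*,\qquad 4N(D+1)+2L^*\le s^* .
\]
The first two conditions follow from \eqref{eq:arch} when $C_0$ is large. By \eqref{eq:param} and \eqref{eq:ct}, the left side of the third is $\lesssim n^\alpha(\log n)^{1+2\xi}+(\log n)^{\xi^*}$. This is $o(s^*)$, since $\xi^*>1+2\xi$ and $\alpha\ge1/(2\beta_q+1)$.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
If the architecture has $J$ parameters in total and $s\ge1$ is an integer, then $\cF(L,\{d_j\},s)$ has a $1/n$-cover with at most $[3Jn(L+1)s^{L+1}]^s$ elements.
\end{lemma}

\begin{proof}
Round each parameter toward zero to a multiple of $h=1/[n(L+1)s^{L+1}]$. Let $y_\ell$ and $y_\ell'$ be the values of layer $\ell$ before and after rounding. Each row of $(W_\ell,v_\ell)$ has $\ell_1$-norm at most $s$ in both networks, and rounding moves it by at most $sh$ in that norm. Hence $\|y_\ell\|_\infty\le s^\ell$ and
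\[
\|y_\ell-y_\ell'\|_\infty\le s\|y_{\ell-1}-y_{\ell-1}'\|_\infty+hs^\ell .
\]
The outputs therefore differ by at most $(L+1)hs^{L+1}=1/n$, also after the rounded network is clipped to $[-V,V]$. A rounded network is specified by $s$ pairs of a position and a possibly zero value, with at most $3J/h$ choices for each pair.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:arch}, $\log J\lesssim\log n$ and $\log s^*\lesssim\log n$. Applying Lemma \ref{lem:cover} to each action gives a $1/n$-cover $\cN$ of $\cF_0$ with
\[
\log|\cN|\lesssim|\cA|\,s^*L^*\log n\lesssim|\cA|\,n^\alpha(\log n)^{1+2\xi^*}.
\]
Condition on the batches before iteration $k$. The target $T\tilde Q_{k-1}$ is bounded by $V$, and it lies in $\cG_0$ by Assumption \ref{as:closed}. By Lemma \ref{lem:approx} and \eqref{eq:ct}, it is within a nonrandom $\omega\lesssim(\log n)^\xi n^{(\alpha-1)/2}$ of a member of $\cF_0$. In view of \eqref{eq:target}, Theorem \ref{thm:reg} applies. After removing the conditioning, it gives $\EE\,\Psi(\|\tilde Q_k-T\tilde Q_{k-1}\|_\sigma)\le1$ for every $k$, with a common nonrandom
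\[
\varepsilon\lesssim(1+V)\,|\cA|^{1/2}(\log n)^{1/2+\xi^*}n^{(\alpha-1)/2}.
\]
Since $\Psi$ is convex and the weights $w_k$ are nonrandom, $\EE\,\Psi(\bar\varrho)\le1$. Jensen's inequality gives $\EE\bar\varrho\le\varepsilon$. Markov's inequality gives $\bar\varrho^2\le\varepsilon^2+128V^2n^{\alpha-1}$ with probability at least $1-\exp(-n^\alpha)$. Substituting these bounds into Theorem \ref{thm:prop} proves both claims.
\end{proof}

\section{Conclusion}

We have given a short and self-contained proof of the convergence rate of neural FQI, for Markov decision processes and for zero-sum Markov games. The decision problem enters only through the three properties in \S\ref{sec:algo}, so other backups that share them can be treated in the same way. As in \citet{fan}, the samples are independent and each least-squares problem is solved exactly. It would be interesting to find an equally short analysis under dependent replay or gradient-based training.

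\appendix

\section{Proofs of Auxiliary Results}\label{sec:aux}

\subsection{Proof of Theorem \ref{thm:prop}}

\begin{proof}
Put $e_k=|Q^*-\tilde Q_k|$, $\varrho_k=|\tilde Q_k-T\tilde Q_{k-1}|$, and $u=|Q^*-Q^{\pi_K}|$. By \eqref{eq:fixed},
\[
e_k\le\varrho_k+|TQ^*-T\tilde Q_{k-1}|,\qquad
u\le|TQ^*-T\tilde Q_K|+|T^{\pi_K}\tilde Q_K-T^{\pi_K}Q^{\pi_K}| .
\]
The operator $\bP$ is monotone, subadditive, and positively homogeneous, and it fixes constants. So \eqref{eq:dom} and $|\tilde Q_K-Q^{\pi_K}|\le e_K+u$ give
\[
e_k\le\varrho_k+\gamma\bP e_{k-1},\qquad u\le2\gamma\bP e_K+\gamma\bP u .
\]
Unroll the second inequality, using that $u$ is bounded, and then the first, using $e_0\le2V$:
\begin{equation}\label{eq:unroll}
u\le2\sum_{j\ge1}\gamma^j\bP^je_K
\le2\sum_{k=1}^K\sum_{m>K-k}\gamma^m\bP^m\varrho_k+\frac{4V\gamma^{K+1}}{1-\gamma}.
\end{equation}
Now $\bP f$ is the expectation of $f$ after one transition under a policy greedy for $f$. Hence $\int\bP^m\varrho_k\,\mathrm d\mu=\int\varrho_k\,\mathrm d\mu_m$, where $\mu_m$ is generated by the sequence whose $i$-th policy is greedy for $\bP^{m-i}\varrho_k$. By the Cauchy--Schwarz inequality, this integral is at most $\kappa(m)\|\varrho_k\|_\sigma$.

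Let $c_k=\sum_{m>K-k}\gamma^m\kappa(m)>0$. Each $m$ occurs in at most $m$ of these sums, so $\sum_kc_k\le\gamma\phi_{\mu,\sigma}/(1-\gamma)^2$ by Assumption \ref{as:conc}. Integrating \eqref{eq:unroll} against $\mu$ proves the theorem with $w_k=c_k/\sum_ic_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}

\begin{proof}
For $f$ bounded by $V$, let $Z_f=[Y-f(X)]^2-[Y-g(X)]^2$. Its mean is $\Delta(f)=\|f-g\|_\sigma^2$, and we write $\hat\Delta(f)$ for its sample mean. We have $|Z_f|\le4V^2$, and the factorization $Z_f=(g-f)(2Y-f-g)$ gives $\EE Z_f^2\le16V^2\Delta(f)$. Put $\eta=1/(32V^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\EE e^{\pm\eta Z_f}\le1\pm\eta\Delta(f)+\tfrac12\eta\Delta(f)\le\exp\bigl[(\tfrac12\pm1)\,\eta\Delta(f)\bigr].
\]
By independence, with $\zeta=n\eta/2=n/(64V^2)$,
\[
\EE e^{\zeta[\Delta(f)-2\hat\Delta(f)]}\le1,\qquad \EE e^{\zeta[2\hat\Delta(f)-3\Delta(f)]}\le1 .
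\]
Bounding a maximum of exponentials by their sum, we obtain $\EE e^{\zeta U}\le1$ and $\EE e^{\zeta U_0}\le1$ for
\[
U=\max_{f\in\cN}\bigl[\Delta(f)-2\hat\Delta(f)\bigr]-\frac{\log|\cN|}{\zeta},\qquad
U_0=2\hat\Delta(f_0)-3\Delta(f_0).
\]
On functions bounded by $V$, both $\Delta$ and $\hat\Delta$ are $4V$-Lipschitz in the supremum norm. Comparing $\hat f$ with its nearest element of $\cN$ gives
\[
\Delta(\hat f)-2\hat\Delta(\hat f)\le U+\frac{\log|\cN|}{\zeta}+12V\delta .
\]
Since $\hat f$ is a minimizer, we also have $2\hat\Delta(\hat f)\le2\hat\Delta(f_0)\le U_0+3\omega^2$. Adding these two inequalities yields $\Delta(\hat f)-\varepsilon^2\le U+U_0$. By the Cauchy--Schwarz inequality,
\[
\EE\,\Psi(\|\hat f-g\|_\sigma)\le\EE e^{\zeta(U+U_0)/2}\le\bigl(\EE e^{\zeta U}\cdot\EE e^{\zeta U_0}\bigr)^{1/2}\le1 .\qedhere
\]
\end{proof}

\end{document}
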